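\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Minimax Batch $\alpha$-Regret of Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We evaluate the minimax batch $\alpha$-regret, or conditional Sibson capacity, of the class of all memoryless sources on $k$ symbols, with no lower bound on the symbol probabilities. For fixed $k$, $n$ training batches of length $\ell$, and orders $\alpha\ge1$, it equals $(1+o(1))\frac{k-1}{2}\log(1+\alpha/n)$ whenever $n\ell/\alpha\to\infty$. For $\alpha\ge2$, this value is attained by the Krichevsky--Trofimov predictor with its training counts divided by $\alpha$, whose maximal regret we compute exactly. For fixed $k$ and $\ell\to\infty$, we give one formula, accurate to $o(1)$ uniformly in $n\ge1$ and $1\le\alpha\le\infty$, that connects average and worst-case regret. The main step is an exact solution of the corresponding Poisson prediction problem for every $1<\alpha<\infty$.
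\end{abstract}

\section{Introduction}

How much does a predictor lose by not knowing the source of its data? Under logarithmic loss this question is shared by prediction and compression \cite{merhav}, and its basic test case is the class of memoryless sources. When no training data are available, the answer is known up to a vanishing term for the average regret \cite{xb97}, for the worst-case regret \cite{xb00}, and for the R\'enyi regrets of order $\alpha$ that lie between them \cite{yagli}. All three grow like $\frac{k-1}2\log\ell$ for $\ell$ symbols from an alphabet of size $k$. The order $\alpha$ affects only the constant term.

Motivated by language models, Bondaschi and Gastpar \cite{bg24} studied predictors that first see $n$ training batches of the same length as the test batch. In \cite{bg25} they introduced the batch $\alpha$-regret and identified its minimax value with a conditional Sibson capacity. Here the order matters much more: the regret vanishes as $n$ grows when $\alpha=1$, while training is of no use when $\alpha=\infty$. Their theorem does not say what happens in between, because it leaves an optimization over priors. The extended study \cite{bg26} gives asymptotics for binary sources at $\alpha=1$, and characterizes the optimal predictor for $\alpha>1$. We know of no evaluation of the capacity for general $\alpha$.

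The difficulty lies in symbols so rare that they occur only a few times in the training data. Already for $\alpha=\ell=1$, such symbols prevent every add-constant predictor from being optimal \cite{krich}. Braess and Sauer \cite{bs} solved that case by treating unseen and once-seen symbols separately, and the chain rule extends their upper bound to all $\ell$ when $\alpha=1$. The case $\alpha=2$, $\ell=1$ amounts to estimation under $\chi^2$ loss and was solved in \cite{kops}, which treats other smooth divergences away from the boundary of the simplex. For $\alpha>1$, however, the regret of a batch is not a sum of one-step regrets.

In this paper, we solve the problem on the whole simplex. For fixed $k$ and $\alpha\ge1$, the minimax regret is
\begin{equation}\label{eq:law}
R^*_\alpha=(1+o(1))\,\frac{k-1}{2}\log\Big(1+\frac\alpha n\Big)\qquad\text{whenever } \frac{n\ell}{\alpha}\to\infty
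\end{equation}
(Theorem~\ref{thm:main}). Thus, passing from order $1$ to order $\alpha$ costs as much as dividing the training set by $\alpha$. For $\alpha\ge2$ the same rule gives a predictor: one divides the training counts by $\alpha$ and runs the Krichevsky--Trofimov (KT) estimator \cite{kt}. Its regret never exceeds $\frac{k-1}2\log(1+\alpha/n)$, for any $k$, $n$ and $\ell$ (Theorem~\ref{thm:kt}). Theorem~\ref{thm:uniform} covers $\ell\to\infty$ with $n\ell/\alpha$ bounded, where \eqref{eq:law} gives way to the worst-case regret.

Rare symbols lead to the prediction of one Poisson count from another. Exact minimax predictors are known for location and scale families, where invariance is available \cite{lb}. For Poisson counts under average regret, Bayes and empirical Bayes predictors are studied in \cite{komaki,li}, the latter within a factor $1.04$ of a minimax lower bound. We determine the Poisson minimax value exactly for every $1<\alpha<\infty$, with an explicit predictor (Theorem~\ref{thm:poisson}). A maximum principle for a generating function takes the place of the chain rule.

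\section{The Batch $\alpha$-Regret}

Let $k\ge2$, let $\Theta$ be the closed simplex of distributions on $\mathcal X=\{1,\dots,k\}$, and let $p_\theta$ be the i.i.d.\ source with marginal $\theta$. For $n,\ell\ge1$, the training batches form a sequence $x$ of length $t$, and the test batch $y$ has length $\ell$. Logarithms are natural, $0^0=1$, and throughout
\begin{equation}
t=n\ell,\qquad \delta=\alpha-1,\qquad \tau=t/\alpha .
\end{equation}

\begin{dfn}[Batch $\alpha$-regret \cite{bg25}]
For $1<\alpha<\infty$, the regret of a predictor $\hat p$ and the minimax regret are
\begin{equation}\label{eq:def}
R_\alpha(\hat p,\theta)=\frac1\delta\log\sum_{x,y}p_\theta(x)\,p_\theta(y)^\alpha\,\hat p(y|x)^{-\delta},\qquad
R^*_\alpha=\inf_{\hat p}\sup_{\theta}R_\alpha(\hat p,\theta).
\end{equation}
For $\alpha=1$ and $\alpha=\infty$, $R_\alpha(\hat p,\theta)$ is the mean and the essential supremum of $\log\frac{p_\theta(Y)}{\hat p(Y|X)}$.
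\end{dfn}

The order measures reliability: by Markov's inequality, the realized regret exceeds $R_\alpha(\hat p,\theta)+u$ with probability at most $e^{-\delta u}$.

For a prior $w$, the conditional Sibson information can be written as
\begin{equation}\label{eq:sibson}
I^w_\alpha=\frac1\delta\log\E\big[S_\ell(X)^\alpha\big],\qquad
S_j(x)=\sum_{y\in\mathcal X^j}\big(\E[\,p_\theta(y)^\alpha\mid X=x\,]\big)^{1/\alpha},
\end{equation}
where $(\theta,X)\sim w(d\theta)p_\theta(x)$. By H\"older's inequality, $e^{\delta I^w_\alpha}$ is the minimum over $\hat p$ of the $w$-average of the sum in \eqref{eq:def}. Hence $R^*_\alpha\ge I^w_\alpha$, also for countable observation spaces. The conditional regret-capacity theorem \cite[Theorem 4]{bg25} states that
\begin{equation}\label{eq:capacity}
R^*_\alpha=\max_w I^w_\alpha
\end{equation}
when the maximum is attained. For our class it is attained, by compactness.

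For fixed $k,n,\ell$, we have $R^*_\alpha\downarrow R^*_1$ as $\alpha\downarrow1$. Indeed, strictly positive predictors approach the infimum, and for each of them the convergence is uniform in $\theta$ by Dini's theorem. Our estimates are uniform as $\alpha\downarrow1$, so we may assume $\alpha>1$ in the proofs.

We will use the following Gamma function estimates, which are of a classical type.

\begin{lem}\label{lem:gamma}
Let $\beta,u>0$ and $V=u+\frac{\beta-1}2>0$, and put $g_\beta(u)=\big(\Gamma(u+\beta)/\Gamma(u)\big)^{1/\beta}$. Then
\begin{equation}
-\frac{\beta^2-1}{24u^2}\le\log\frac{g_\beta(u)}V\le0\quad(\beta\ge1),\qquad
0\le\log\frac{g_\beta(u)}V\le\frac{1-\beta^2}{24V^2}\quad(\beta\le1).
\end{equation}
For $\beta\ge1$, the ratio $g_\beta(u)/V$ is nondecreasing in $u$.
\end{lem}
\begin{IEEEproof}
The digamma function satisfies $\psi(r)-\log V=\int_0^\infty\big(\frac{e^{-Vs}}s-\frac{e^{-rs}}{1-e^{-s}}\big)ds$. Averaging over $r\in[u,u+\beta]$ gives
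\begin{equation}
\log\frac{g_\beta(u)}V=-\int_0^\infty\frac{e^{-2Vs}\,h(s)}{s\sinh s}\,ds,\qquad
h(s)=\frac{\sinh\beta s}\beta-\sinh s=(\beta^2-1)\int_0^s\sinh(s-r)\frac{\sinh\beta r}\beta\,dr .
\end{equation}
This proves the signs and the monotonicity. Next, $\beta^{-1}\sinh\beta r\le e^{(\beta-1)_+r}\sinh r$, and
$\int_0^s\sinh(s-r)\sinh r\,dr=\frac12(s\cosh s-\sinh s)\le\frac{s^2}6\sinh s$.
Hence $|h(s)|\le\frac16|\beta^2-1|s^2e^{(\beta-1)_+s}\sinh s$, and integration gives the two bounds.
\end{IEEEproof}

\section{The Discounted Krichevsky--Trofimov Predictor}

Suppose that $j$ test symbols have been seen. Let $v_i$ be the number of occurrences of $i$ in the training data, plus $\alpha$ times its number of occurrences among these $j$ symbols. The weighted counts $v_i$ sum to $T_j=t+\alpha j$. The \emph{discounted KT predictor} is
\begin{equation}\label{eq:kt}
\hat p_{\rm KT}(i\mid x,y^j)=\frac{v_i+\alpha/2}{T_j+k\alpha/2}.
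\end{equation}
It is the Bayes predictor for Jeffreys' prior with the training likelihood raised to the power $1/\alpha$, that is, for a power prior in the sense of \cite{ic}. It is sequential, and its rule does not depend on the test length.

\begin{thm}\label{thm:kt}
For every $2\le\alpha<\infty$ and all $k,n,\ell$,
\begin{equation}
\max_{\theta\in\Theta}R_\alpha(\hat p_{\rm KT},\theta)=\sum_{j=0}^{\ell-1}\log\frac{\tau+j+k/2}{\tau+j+1/2}\le\frac{k-1}2\log\Big(1+\frac\alpha n\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\rho_j$ be the $j$-th fraction in the sum. At a vertex of $\Theta$ the regret equals $\sum_j\log\rho_j$. We show that it is never larger.

Since $\delta\ge1$, Lemma~\ref{lem:gamma} shows that $g_\delta(r+1)/(r+\alpha/2)$ is nondecreasing in $r\ge0$. Comparing $r=v_i$ with $r=T_j$ gives
\begin{equation}\label{eq:step}
\hat p_{\rm KT}(i\mid x,y^j)^{-\delta}\le\rho_j^\delta\,\frac{\Gamma(T_j+\alpha)}{\Gamma(T_j+1)}\,\frac{\Gamma(v_i+1)}{\Gamma(v_i+\alpha)} .
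\end{equation}
Put $G_\theta(v)=\prod_i\theta_i^{v_i}$, and let $e_i$ be the $i$-th unit vector. For nonnegative real vectors $v$ with sum $T$, define
\begin{equation}
(K_TG)(v)=\frac{\Gamma(T+\alpha)}{\Gamma(T+1)}\sum_{i}\frac{\Gamma(v_i+1)}{\Gamma(v_i+\alpha)}\,G(v+\alpha e_i).
\end{equation}
The product $p_\theta(x)p_\theta(y)^\alpha$ is $G_\theta$ evaluated at the final weighted counts. If $N(x)$ is the count vector of $x$, then \eqref{eq:step} yields
\begin{equation}\label{eq:iterate}
e^{\delta R_\alpha(\hat p_{\rm KT},\theta)}\le\Big(\prod_j\r_j^\delta\Big)\sum_x\big(K_{T_0}\cdots K_{T_{\ell-1}}G_\theta\big)(N(x)).
\end{equation}
The Beta integral gives
$\frac{\Gamma(v_i+1)}{\Gamma(v_i+\alpha)}\theta_i^{v_i+\alpha}=\frac{\theta_i}{\Gamma(\delta)}\int_0^{\theta_i}h^{\delta-1}(\theta_i-h)^{v_i}dh$.
Therefore
\begin{equation}
K_TG_\theta=\sum_i\theta_i\int_0^{\theta_i}\frac{h^{\delta-1}(1-h)^T}{B(\delta,T+1)}\;G_{(\theta-he_i)/(1-h)}\,dh .
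\end{equation}
This is a mixture of functions $G_{\theta'}$, $\theta'\in\Theta$, of total weight at most one. By induction, so is the iterate in \eqref{eq:iterate}. Since $\sum_xG_{\theta'}(N(x))=1$, the sum over $x$ in \eqref{eq:iterate} is at most one.

Finally, $\log\rho_j\le\frac{k-1}{2}(\tau+j+\frac12)^{-1}\le\frac{k-1}2\log\frac{\tau+j+1}{\tau+j}$. These bounds telescope, and $\ell/\tau=\alpha/n$.
\end{IEEEproof}

\section{Lower Bound on the Batch $\alpha$-Regret}

The next bound holds at every finite order. For $k=2$ and $\alpha=1$, it replaces the remainder $O(\log(n\ell)/(n\ell))$ of \cite[Theorem 2]{bg25} by $8/(n(n+1)\ell)$, with no relation between $n$ and $\ell$.

\begin{thm}\label{thm:lower}
For every $1\le\alpha<\infty$ and all $k,n,\ell$,
\begin{equation}
R^*_\alpha\ge\frac{k-1}2\log\Big(1+\frac\alpha n\Big)-\frac{2k^2\ell}{\tau(\tau+\ell)}
\ge\Big(1-\frac{8k}\tau\Big)\frac{k-1}2\log\Big(1+\frac\alpha n\Big).
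\end{equation}
\end{thm}
\begin{IEEEproof}
Let $w$ be the symmetric Dirichlet prior with parameter $\beta=(3\alpha+1)/2\ge2$. With $v$ as in the previous section, $(\E[p_\theta(y)^\alpha\mid x])^{1/\alpha}$ is the product over $j<\ell$ of the factors $g_\alpha(v_i+\beta)/g_\alpha(T_j+k\beta)$, where $i=y_{j+1}$. Put
\begin{equation}
r_i=v_i/\alpha+2,\qquad M_j=\textstyle\sum_ir_i=\tau+j+2k .
\end{equation}
Then $v_i+\beta+\delta/2=\alpha r_i$ and $v_i+\beta\ge\frac34\alpha r_i$. By Lemma~\ref{lem:gamma}, the $j$-th factor is at least
\begin{equation}
\frac{\alpha r_i}{\alpha M_j-(k-1)\delta/2}\exp\Big\{-\frac{\alpha^2-1}{24(v_i+\beta)^2}\Big\}
\ge\frac{r_i}{M_j}\exp\Big\{\frac\delta\alpha\Big(\frac{k-1}{2M_j}-\frac4{27r_i^2}\Big)\Big\}.
\end{equation}
Given $X$, generate the test symbols by the P\'olya urn with probabilities $r_i/M_j$. Jensen's inequality in \eqref{eq:sibson} gives
\begin{equation}\label{eq:urn}
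I^w_\alpha\ge\sum_{j<\ell}\Big(\frac{k-1}{2M_j}-\frac4{27M_j}\sum_i\E\frac1{r_i}\Big),
\end{equation}
where $r_i$ is taken after $j$ draws.

In a P\'olya urn, $(M_j-1)/(r_i-1)$ is a martingale. The training sequence is itself drawn from a P\'olya urn with initial weights $\beta$. Using both facts,
\begin{equation}
\E\frac{M_j-1}{r_i-1}=\E\frac{t+(2k-1)\alpha}{N_i(X)+\alpha}\le\frac43\cdot\frac32\;\E\frac{t+k\beta-1}{N_i(X)+\beta-1}=2\,\frac{k\beta-1}{\beta-1}\le4k .
\end{equation}
The subtracted terms in \eqref{eq:urn} thus sum to at most $k^2\sum_j\frac1{M_j(M_j-1)}\le\frac{k^2\ell}{\tau(\tau+\ell)}$. By convexity of $\tau\mapsto\log(1+\ell/\tau)$,
\begin{equation}
\sum_{j<\ell}\frac1{M_j}\ge\log\Big(1+\frac\ell{\tau+2k}\Big)\ge\log\Big(1+\frac\ell\tau\Big)-\frac{2k\ell}{\tau(\tau+\ell)} .
\end{equation}
This proves the first inequality. The second follows from $\ell/(\tau+\ell)\le\log(1+\ell/\tau)$.
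\end{IEEEproof}

\section{The Exact Minimax Regret for Poisson Sources}

Theorems~\ref{thm:kt} and~\ref{thm:lower} prove \eqref{eq:law} for $\alpha\ge2$. For smaller orders, we first study one rare symbol in isolation. In this section only, $t$ and $\ell$ are arbitrary positive numbers.

\begin{thm}\label{thm:poisson}
Let $X$ and $Y$ be independent Poisson variables with means $t\lambda$ and $\ell\lambda$. For every $1<\alpha<\infty$,
\begin{equation}
\min_{\hat p}\,\sup_{\lambda\ge0}R_\alpha(\hat p,\lambda)=\frac12\log\Big(1+\frac{\alpha\ell}t\Big).
\end{equation}
The minimum is attained by the law of $\hat Y_\ell$, where $(\hat Y_s)_{0\le s\le\ell}$ is the counting process started at zero with intensity
\begin{equation}\label{eq:rule}
\frac{a(X+\alpha\hat Y_{s-})}{t+\alpha s},\qquad a(v)=v+\frac\alpha2+b(v),\qquad
b(v)=\begin{cases}0,&v=0,\\ \eps/3,&0<v<2,\\ \eps/8,&v\ge2,\end{cases}\qquad \eps=(2-\alpha)_+ .
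\end{equation}
\end{thm}

The three cases in \eqref{eq:rule} follow the idea of \cite{bs}, with different constants. Predicting a Poisson count through continuous time is a device from \cite{komaki}.

\begin{IEEEproof}
\emph{Step 1: lower bound.} Give $\lambda$ a Gamma prior with shape $\kappa\ge\alpha$ and rate $r$. Put $u=x+\kappa$ and $q=\alpha\ell/(t+r+\alpha\ell)$. Then
\begin{equation}\label{eq:A}
A_x(j)\triangleq\big(\E[p_\lambda(Y=j)^\alpha\mid X=x]\big)^{1/\alpha}=(1-q)^{u/\alpha}\,\frac{q^j}{j!}\prod_{i=0}^{j-1}\frac{g_\alpha(u+\alpha i)}\alpha .
\end{equation}
For $u'\ge\kappa$, Lemma~\ref{lem:gamma} gives $u'+\frac\delta2(1-\frac\alpha{4\kappa})\le g_\alpha(u')\le u'+\frac\delta2$. Let $A_x=\sum_jA_x(j)$. Summing the negative binomial series, we find
\begin{equation}\label{eq:gammaprior}
\frac12\Big(1-\frac\alpha{4\kappa}\Big)\log\Big(1+\frac{\alpha\ell}{t+r}\Big)\le\frac1\delta\log A_x^\alpha\le\frac12\log\Big(1+\frac{\alpha\ell}{t+r}\Big).
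\end{equation}
The Sibson information is $\frac1\delta\log\E A_X^\alpha$, so the lower bound follows as $\kappa\to\infty$ and $r\to0$.

\emph{Step 2: a generating function.} Regard $Y$ as the count of a rate-$\lambda$ Poisson process on $[0,\ell]$. By data processing, it suffices to bound the regret of predicting the whole path. Write $T=t+\alpha s$, and let $v$ be $x$ plus $\alpha$ times the number of jumps so far. A path with $y$ jumps has true density $\lambda^ye^{-\lambda\ell}$. Its predicted density is $\exp\{-\int_0^\ell a(v)T^{-1}ds\}$ times the product of the values of $a(v)/T$ just before the jumps.

Change time to $\sigma=\frac1\alpha\log(T/t)$, so that $d\sigma=ds/T$, and put
\begin{equation}
\Sigma=\frac1\alpha\log\Big(1+\frac{\alpha\ell}t\Big),\qquad z=\lambda(t+\alpha\ell).
\end{equation}
We have $(t\lambda)^x\prod_{\rm jumps}(\lambda T)^\alpha=z^{x+\alpha y}\exp\{-\alpha\int_0^\Sigma v\,d\sigma\}$ and $\delta a(v)-\alpha v=\delta\alpha/2+\delta b(v)-v$. Hence, for every bounded function $f\ge a^{-\delta}$,
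\begin{align}
e^{\delta R_\alpha(\hat p,\lambda)}&\le\Big(1+\frac{\alpha\ell}t\Big)^{\delta/2}e^{-z}F_\Sigma(z),\\
F_\Sigma(z)&\triangleq\sum_{x,y\ge0}\frac{z^{x+\alpha y}}{x!}\prod_{j<y}f(x+\alpha j)\int_{0<\sigma_1<\dots<\sigma_y<\Sigma}e^{\int_0^\Sigma(\delta b(v)-v)d\sigma}\,d\sigma_1\cdots d\sigma_y .
\end{align}
We must prove that $F_\Sigma(z)\le e^z$. The terms of the series decay factorially in $x$ and $y$, so it can be differentiated termwise for $z>0$. Write $F_\sigma(z)=\sum_v\nu_\sigma(v)z^v$, with $\nu_\sigma(v)=0$ unless $v=x+\alpha y$ for integers $x,y\ge0$. Then $F_0(z)=e^z$ and
\begin{equation}\label{eq:forward}
\partial_\sigma\nu_\sigma(v)=(\delta b(v)-v)\,\nu_\sigma(v)+f(v-\alpha)\,\nu_\sigma(v-\alpha).
\end{equation}

\emph{Step 3: choice of $f$.} Put $c=\eps/8$ and
\begin{equation}
f(v)=\frac{\Gamma(v+1)}{\Gamma(v+\alpha)}\big(1-\delta m(v)\big),\qquad
m(v)=\frac c{v+\alpha}+\begin{cases}-3\eps/(10\alpha),&v=0,\\ \eps/(9\alpha),&0<v<2,\\0,&v\ge2.\end{cases}
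\end{equation}
For $\alpha\ge2$ we have $b=m=0$, and $f\ge a^{-\delta}$ by Lemma~\ref{lem:gamma}. Suppose that $\alpha<2$. Then $\delta+\eps=1$, and the only states below $2$ are $0$, $1$ and $\alpha$. Set
\begin{equation}
V=v+\frac\alpha2,\qquad \gamma=\frac\alpha V,\qquad \eta=\frac{\alpha\eps}{24V^2},\qquad \zeta=\frac{b(v)}{V+\alpha b(v)/2}.
\end{equation}
For $u\ge0$ we have $(1+u)^{-\delta}\le1-\delta u/(1+\alpha u/2)$, as one sees by differentiating and using $(1+u)^{\alpha/2}\le1+\alpha u/2$. Together with Lemma~\ref{lem:gamma}, this gives
\begin{equation}
\frac{\Gamma(v+\alpha)}{\Gamma(v+1)}\,a(v)^{-\delta}\le e^{\delta\eta}(1-\delta\zeta)\le1-\delta\,\frac{\zeta-\eta}{1-\delta\eta}.
\end{equation}
It therefore suffices to check that $m(v)\le(\zeta-\eta)/(1-\delta\eta)$.
\begin{itemize}
\item For $v=0$, we have $\zeta=0$, $\eta=\frac\eps{6\alpha}$ and $\delta\eta\le\frac1{24}$. The right side is at least $-\frac{4\eps}{23\alpha}\ge-\frac{7\eps}{40\alpha}=m(0)$.
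\item For $v\in\{1,\alpha\}$, we have $\frac23\le\gamma\le1$ and $V\zeta/\eps\ge\frac3{10}$. Also $V(m+\eta)/\eps=\frac1{8+4\gamma}+\frac1{9\gamma}+\frac\gamma{24}$. This is convex in $\gamma$ and below $\frac3{10}$ at both endpoints, so $0\le m\le\zeta-\eta$.
\item For $v\ge2$, the inequality $m\le\zeta-\eta$ is equivalent to $(1+\frac{c\gamma}2)(1+\frac\gamma2)\le\frac32(1-c)$. Here $\frac\gamma2\le\frac\alpha{4+\alpha}\le\frac13-\frac\eps9$. The left side is thus at most $\frac43-\frac\eps{18}\le\frac32-\frac{3\eps}{16}$, as required.
\end{itemize}

\emph{Step 4: a maximum principle.} Define the operator
\begin{equation}
(\mathcal LF)(z)=\delta cF(z)-zF'(z)+z^\alpha\int_0^1F(uz)\,\mu(du),\qquad
\mu(du)=\frac{(1-u)^{\delta-1}}{\Gamma(\delta)}\big(1-c(1-u)\big)\,du .
\end{equation}
The measure $\mu$ is finite and positive. Its moments are $f_c(v)=\frac{\Gamma(v+1)}{\Gamma(v+\alpha)}(1-\frac{\delta c}{v+\alpha})$. By \eqref{eq:forward}, the function $H_\sigma(z)=F_\sigma(z)-e^z$ satisfies $H_0=0$ and $\partial_\sigma H_\sigma=\mathcal LH_\sigma+\Delta_\sigma$, where
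\begin{equation}
\Delta_\sigma=\mathcal Le^z+\sum_{v<2}\nu_\sigma(v)\,d_v(z),\qquad
d_v(z)=z^v\big[\delta(b(v)-c)+(f(v)-f_c(v))z^\alpha\big].
\end{equation}
Suppose that $\Delta_\sigma\le0$ for all $\sigma\ge0$ and $z>0$. Integrating along the curve $z_r=ze^{r-\sigma}\le z$ gives
\begin{equation}
H_\sigma(z)\le\int_0^\sigma e^{\delta c(\sigma-r)}z_r^\alpha\int_0^1H_r(uz_r)\,\mu(du)\,dr .
\end{equation}
Gronwall's inequality, applied to the maximum of $(H_\sigma)_+$ over an interval $[0,z_0]$, then shows that $H_\sigma\le0$. So it only remains to prove that $\Delta_\sigma\le0$.

\emph{Step 5: the sign of $\Delta_\sigma$.} Let $\xi$ be a standard exponential variable. The substitution $h=(1-u)z$ gives
\begin{equation}\label{eq:Lexp}
\Gamma(\delta)\,\mathcal Le^z=c\,\E(z+\xi)^\delta-z\,\E(z+\xi)^{\delta-1}.
\end{equation}
If $\alpha\ge2$, then $c=0$ and $d_v=0$, and we are done.

Let $\alpha<2$, and put $\kappa_v=v-\delta\eps/3$. Solving \eqref{eq:forward} at the three smallest states,
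\begin{equation}
\nu_\sigma(0)=1,\qquad\nu_\sigma(1)=e^{-\kappa_1\sigma},\qquad
\Gamma(\alpha+1)\,\nu_\sigma(\alpha)=\Big(\alpha+\frac{7\delta\eps}{40}\Big)\frac{1-e^{-\kappa_\alpha\sigma}}{\kappa_\alpha}.
\end{equation}
We have $\kappa_1\le\kappa_\alpha\le\alpha$, and $(1-e^{-\kappa\sigma})/\kappa$ decreases in $\kappa$. Hence the last expression equals $\omega\,(1-\nu_\sigma(1))$ for some $\omega$ with
\begin{equation}\label{eq:omega}
1\le\omega\le\frac{\alpha+7\delta\eps/40}{1-\delta\eps/3}\le1+\frac{8\delta}5 .
\end{equation}
The final inequality is equivalent to $\eps(\frac{61}{120}+\frac{8\delta}{15})\le\frac35$, which follows from $\eps\alpha\le1$. Thus $\Delta_\sigma$ is a convex combination of
\begin{equation}
\Delta'=\mathcal Le^z+d_0+d_1\qquad\text{and}\qquad\Delta''=\mathcal Le^z+d_0+\frac{\omega\,d_\alpha}{\Gamma(\alpha+1)} .
\end{equation}

Let $\Lambda=\alpha\Gamma(\delta)/(\eps z^\alpha)$. We claim that
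\begin{align}
\Lambda\,(\mathcal Le^z+d_0)&\le\frac3{10}-\frac{7\alpha}{8\eps}\,z^{-\delta}(1+z)^{-\eps},\label{eq:d0}\\
\Lambda\,d_1&\le\frac{5\alpha}{24}z^{-\delta}-\frac z{9\alpha},\qquad\quad
\frac{\Lambda\,d_\alpha}{\Gamma(\alpha+1)}\le\frac5{24}-\frac{\eps z^\alpha}{9\alpha}.\label{eq:d1}
\end{align}
For \eqref{eq:d0}, note that $\Gamma(\delta)d_0=-c\,\E\xi^\delta+\frac{3\eps}{10\alpha}z^\alpha$. Add this to \eqref{eq:Lexp} and use $(z+\xi)^\delta-\xi^\delta\le z(z+\xi)^{-\eps}$, $1-c\ge\frac78$, and Jensen's inequality $\E(z+\xi)^{-\eps}\ge(1+z)^{-\eps}$. The bounds \eqref{eq:d1} follow from the definitions and the log-convexity of $\Gamma$, which gives $\Gamma(\alpha+1)\le\alpha$ and
$\Gamma(2\alpha)/\Gamma(\alpha+1)\le(1+\alpha)^\delta\le1+\alpha\delta\le1/\eps$.

To bound $\Delta'$, we use
\begin{equation}
z^{-\delta}\Big[\frac7{8\eps}(1+z)^{-\eps}-\frac5{24}\Big]\ge\frac7{8\eps(1+z)}-\frac5{24}.
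\end{equation}
For $z\ge1$ this holds term by term. For $z\le1$ the bracket is at least the right side, which is positive. The inequality of arithmetic and geometric means and $\sqrt{7/18}>0.62$ now give
\begin{align}
-\Lambda\Delta'&\ge\frac{7\alpha}{8\eps(1+z)}+\frac{1+z}{9\alpha}-\frac19-\frac{5\alpha}{24}-\frac3{10}\nonumber\\
&\ge0.62\Big(1+\frac\delta2\Big)-\frac{223}{360}-\frac{5\delta}{24}>0 .
\end{align}
To bound $\Delta''$, we use \eqref{eq:omega}, $z^\delta(1+z)^\eps\le z+\eps$, and $z^\alpha/\alpha\ge z+\eps-1$. Since $\sqrt\alpha\ge1+\frac25\delta$,
\begin{align}
-\Lambda\Delta''&\ge\frac{7\alpha}{8\eps(z+\eps)}+\frac{\eps(z+\eps)}9-\frac\eps9-\frac5{24}-\frac\delta3-\frac3{10}\nonumber\\
&\ge0.62\Big(1+\frac{2\delta}5\Big)-\frac{223}{360}-\frac{2\delta}9>0 .
\end{align}
Hence $\Delta_\sigma\le0$, and the theorem is proved.
\end{IEEEproof}

We record one consequence of the proof. Let $\phi(\lambda,a)=(\lambda^\alpha a^{-\delta}-\alpha\lambda+\delta a)/\delta\ge0$, extended by continuity to $\alpha=1$. Since $\Delta_0(z)=\sum_x\frac{z^x}{x!}[\delta b(x)-x+z^\alpha f(x)]\le0$ and $f\ge a^{-\delta}$,
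\begin{equation}\label{eq:onestep}
\E\,\phi(\lambda,a(X))\le\frac\alpha2\qquad\text{for }X\sim\mathrm{Poisson}(\lambda),\ \lambda\ge0 .
\end{equation}

\section{Extension to All Finite Orders}

We now return to memoryless sources. The regret-capacity theorem allows us to compare them with $k$ independent Poisson sources, and to subtract the information carried by the total count.

\begin{thm}\label{thm:main}
Fix $k\ge2$. Along any sequence of $n,\ell\ge1$ and $1\le\alpha<\infty$ with $n\ell/\alpha\to\infty$,
\begin{equation}
R^*_\alpha=(1+o(1))\,\frac{k-1}2\log\Big(1+\frac\alpha n\Big).
\end{equation}
The same holds when $k$ varies, provided that $k\alpha=o(n\ell)$ and that either $\alpha\ge2$ or $\ell\to\infty$.
\end{thm}
\begin{IEEEproof}
By Theorems~\ref{thm:kt} and~\ref{thm:lower}, we only need the upper bound for $1<\alpha<2$. Passing to subsequences, we may assume that $\ell\to\infty$ or that $\ell$ is constant.

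\emph{Case 1: $\ell\to\infty$.} Fix $0<\eta<\frac12$, and put $t'=(1-\eta)t$, $\ell'=(1+\eta)\ell$ and $L=\log(1+\alpha\ell'/t')$. Let $\theta$ have any prior $w$. Let $\lambda$ be an independent Gamma variable with shape and rate $\sqrt t$. Consider $k$ independent Poisson sources with rates $\lambda\theta_i$, training time $t'$ and test time $\ell'$. Applying Theorem~\ref{thm:poisson} to each of them shows that the Sibson information $I$ of this model is at most $\frac k2L$.

Let $N$ be the total training count, and list the training symbols in random order as a sequence $X$. Given $(N,X)$, the variables $\lambda$ and $\theta$ are independent. Hence
\begin{equation}
e^{\delta I}=\E\Big[\Big(\sum_jA_N(j)\,S_j(X)\Big)^\alpha\Big],
\end{equation}
where $A_N(j)$ is given by \eqref{eq:A} with times $t',\ell'$ and $\kappa=r=\sqrt t$. By Minkowski's inequality, $1=S_0\le S_1\le\cdots$. With $\pi_N=\sum_{j\ge\ell}A_N(j)/A_N$, the inner sum is therefore at least $A_N(1+\pi_N(S_\ell-1))$. Differentiation in $S\ge1$ shows that $(1+\pi_N(S-1))^\alpha\ge1+\pi_N^\alpha(S^\alpha-1)$. Moreover, $\E[S_\ell(X)^\alpha\mid N]\ge e^{\delta I_\alpha^w}$ when $N\le t$, because a predictor may ignore training symbols. It follows that
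\begin{equation}\label{eq:depois}
e^{\delta I}\ge\E[A_N^\alpha]\Big(1+\Pi\,\big(e^{\delta I^w_\alpha}-1\big)\Big)\ge\E[A_N^\alpha]\,e^{\delta\,\Pi I^w_\alpha},\qquad
\Pi\triangleq\frac{\E[A_N^\alpha\pi_N^\alpha\mathbf 1\{N\le t\}]}{\E[A_N^\alpha]} .
\end{equation}

By \eqref{eq:gammaprior}, $\frac1\delta\log\E A_N^\alpha\ge(\frac12-o(1))L$. We claim that $\Pi\to1$. Since $1+\alpha\ell'/t'\le7$, we have $1\le A_N\le7$. Since $g_\alpha(u)\le u+\delta/2$, the sequence $A_N(\cdot)$ is at most $7$ times a negative binomial distribution. That distribution has mean $\ell'(N+\sqrt t+\delta/2)/(t'+\sqrt t)$ and variance at most $7$ times its mean. Now $N/t'\to1$ in probability. So $N\le t$ with probability tending to one, and $\pi_N\to1$ in probability by Chebyshev's inequality. This proves the claim.

None of these estimates depends on $w$ or $k$. By \eqref{eq:capacity} and \eqref{eq:depois}, $R^*_\alpha\le(1+o(1))\frac{k-1}2L$. As $L\le\frac{1+\eta}{1-\eta}\log(1+\alpha/n)$, it remains to let $\eta\to0$.

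\emph{Case 2: $k$ and $\ell$ are constant, and $t\to\infty$.} Let $N_i$ be the training counts, $a_i=a(N_i)\in[N_i+\frac12,N_i+1]$, and $Z=\sum_ia_i$. Predict the test symbols independently with probabilities $a_i/Z$. The regret is $\frac1\delta\log\E\chi^\ell$, where $\chi=\sum_i\theta_i^\alpha(a_i/Z)^{-\delta}\ge1$. With $\lambda_i=t\theta_i$,
\begin{equation}\label{eq:chi}
t^\alpha Z^{-\delta}\,\frac{\chi-1}\delta=\sum_i\phi(\lambda_i,a_i)-\phi(t,Z)\le\sum_i\phi(\lambda_i,a_i).
\end{equation}
The function $\phi$ is nondecreasing in $\alpha$, so $\phi(\lambda_i,a_i)\le(\lambda_i-a_i)^2/a_i$. Each moment of this variable is bounded uniformly in $t,\theta,\alpha$. Indeed, $a_i\ge(1+\lambda_i)/2$ outside an event of probability at most $e^{-\lambda_i/8}$, and on that event the variable is at most $2(1+\lambda_i)^2$.

Take any sequence of parameters $\theta$, and pass to a subsequence along which $\alpha$, $\theta$ and all $\lambda_i\in[0,\infty]$ converge. If $\lambda_i$ has a finite limit, then $\theta_i\to0$ and $N_i$ has a Poisson limit, so \eqref{eq:onestep} applies. If $\lambda_i\to\infty$, then $\phi(\lambda_i,a_i)-\frac\alpha2(N_i-\lambda_i)^2/\lambda_i\to0$ in probability. In both cases the moment bounds give $\E\phi(\lambda_i,a_i)\le\frac\alpha2(1-\theta_i)+o(1)$. By \eqref{eq:chi} and $Z\le t+k$,
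\begin{equation}
\frac1\delta\log\E\chi^\ell\le\ell\,\E\frac{\chi-1}\delta+O(t^{-2})\le(1+o(1))\frac{(k-1)\alpha}{2n}.
\end{equation}
Since $n\to\infty$, this is the required bound.
\end{IEEEproof}

For $\alpha<2$, our upper bound for memoryless sources is only asymptotic, and Case 1 obtains it by duality rather than from an explicit predictor.

The restriction $\alpha\ge2$ in Theorem~\ref{thm:kt} cannot be removed. Take $k=2$, $\ell=1$ and $\theta_1=\lambda/t$. For the add-$\beta$ predictor with $\beta>0$, the computation in Case 2 gives $tR_\alpha\to\E\phi(\lambda,X+\beta)$, where $X\sim\mathrm{Poisson}(\lambda)$. This limit equals $\beta$ at $\lambda=0$. For large $\lambda$, a Taylor expansion gives
\begin{equation}
\E\phi(\lambda,X+\beta)=\frac\alpha2+\frac\alpha\lambda\Big[\frac12\Big(\beta-\frac{\alpha+1}2\Big)^2-\frac{\alpha+1}{24}\Big]+O(\lambda^{-2}).
\end{equation}
Optimality at $\lambda=0$ requires $\beta\le\alpha/2$, and then the bracket is at least $(2-\alpha)/24$. So for binary next-symbol prediction, the suboptimality of all add-constant rules found in \cite{krich} persists for $1\le\alpha<2$ and ends exactly at $\alpha=2$.

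\section{The Transition to Worst-Case Regret}

It remains to treat orders comparable to, or larger than, the number of training symbols. For long batches, all orders are covered by one formula.

\begin{thm}\label{thm:uniform}
Fix $k\ge2$, and let $\tau=n\ell/\alpha$, with $\tau=0$ if $\alpha=\infty$. As $\ell\to\infty$, uniformly in $n\ge1$ and $1\le\alpha\le\infty$,
\begin{equation}\label{eq:uniform}
R^*_\alpha=\frac{k-1}2\log\frac{\ell+\tau}{2\pi}+\log\frac{k^\tau\,\Gamma(\tau/k+1/2)^k}{\Gamma(\tau+k/2)}+o(1).
\end{equation}
\end{thm}
\begin{IEEEproof}
Passing to subsequences, we may assume that $\tau\to\infty$ or that $\tau$ is bounded. In the first case, Stirling's formula turns the right side of \eqref{eq:uniform} into $\frac{k-1}2\log(1+\alpha/n)+o(1)$. For $\alpha\ge2$, the claim follows from Theorems~\ref{thm:kt} and~\ref{thm:lower}. For $\alpha<2$, the main term is bounded, and Theorem~\ref{thm:main} applies.

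Let $\tau$ be bounded. For $Q\in\Theta$, define
\begin{equation}
\Phi(Q)=\sum_y\sup_\theta\,p_\theta(y)\,e^{-\tau D(Q\|\theta)}\ge1,
\end{equation}
and let $\Phi^*$ be its maximum over the types of sequences of length $t$. If $\alpha=\infty$, then $\Phi$ is the Shtarkov sum and $R^*_\infty=\log\Phi^*$. For finite $\alpha$, we claim that
\begin{equation}\label{eq:types}
|R^*_\alpha-\log\Phi^*|\le\frac{2k\log(t+1)}\delta .
\end{equation}
Recall that $X$ has type $Q$ with probability between $(t+1)^{-k}e^{-tD(Q\|\theta)}$ and $e^{-tD(Q\|\theta)}$.

For the upper bound, when $x$ has type $Q$, let $\hat p(y|x)$ be proportional to the summands of $\Phi(Q)$. This is a luckiness normalized maximum likelihood predictor \cite{grunwald}. It satisfies $p_\theta(y)/\hat p(y|x)\le\Phi^*e^{\tau D(Q\|\theta)}$. Since $\delta\tau\le t$, summing over types gives $e^{\delta R_\alpha}\le(t+1)^k(\Phi^*)^\delta$.

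For the lower bound, fix a maximizing type $Q$. For each type of $y$, choose a $\theta$ that attains the supremum in $\Phi(Q)$. Let $w$ be uniform on these at most $(t+1)^k$ points. Keeping only the training sequences of type $Q$ in \eqref{eq:sibson} gives $e^{\delta I^w_\alpha}\ge(t+1)^{-2k}(\Phi^*)^\alpha$. This proves \eqref{eq:types}. Its right side tends to zero, because $t\to\infty$ and $t/\alpha$ is bounded.

To evaluate $\Phi$, let the measure $\mu_\ell$ give mass $(2\pi/\ell)^{(k-1)/2}\sum_{y\text{ of type }P}p_P(y)$ to each type $P$. Then
\begin{equation}
\Phi(Q)=\Big(\frac\ell{2\pi}\Big)^{\frac{k-1}2}\int\sup_\theta e^{-\ell D(P\|\theta)-\tau D(Q\|\theta)}\,\mu_\ell(dP).
\end{equation}
By Stirling's formula, $\mu_\ell$ converges to $\prod_iP_i^{-1/2}\,dP_1\cdots dP_{k-1}$ in the interior of $\Theta$. Its total mass converges to $\Gamma(\frac12)^k/\Gamma(\frac k2)$ by \cite{xb00}, so no mass accumulates at the boundary. The integrand is at most one, and its supremum is attained at $\theta=(\ell P+\tau Q)/(\ell+\tau)$. It thus equals $e^{-\tau D(Q\|P)}+o(1)$, uniformly in $Q$, in bounded $\tau$, and in $P$ in a compact subset of the interior. Evaluating the Dirichlet integral,
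\begin{equation}
\Phi(Q)=(1+o(1))\Big(\frac\ell{2\pi}\Big)^{\frac{k-1}2}\,\frac{\prod_iQ_i^{-\tau Q_i}\,\Gamma(\tau Q_i+\frac12)}{\Gamma(\tau+\frac k2)} .
\end{equation}
The function $s\mapsto\log\Gamma(s+\frac12)-s\log s$ is concave, since $\psi'(s+\frac12)<1/s$. Hence the last fraction is largest at the uniform distribution. Types approach that distribution as $t\to\infty$, and \eqref{eq:uniform} follows.
\end{IEEEproof}

At $\tau=0$, formula \eqref{eq:uniform} is the worst-case regret without training data \cite{xb00}. Thus, for a fixed alphabet and long batches, the order $\alpha$ and the number $n\ge1$ of training batches affect the minimax regret, up to $o(1)$, only through the effective sample size $n\ell/\alpha$.

\end{document}
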